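# When Is Planning Enough for Risk-Aware Preference-Based Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-based reinforcement learning (PbRL) usually alternates between fitting a reward to comparisons and handing a reward to a planner. Zhao et al. (2024) formulated risk-aware PbRL with nested and static quantile objectives, a linear reward on a $d$-dimensional trajectory embedding, and an exact planner for known models. We ask whether this planner is enough to learn efficiently.

With known transitions, polynomially many planner calls give $\tilde O(\sqrt K)$ regret in $K$ episodes **if and only if the quantile weighting is convex**. For risk-averse objectives such as CVaR, a budget of $N$ calls costs $\Theta(KN^{-1/(d-1)})$ on top of the statistical regret. Thus grid search is optimal, and $2^d$ calls still leave linear regret. This lower bound survives when the planner accepts arbitrary transition kernels. Given an exploratory policy, the cost is of order $(KN^{-1/(d-1)})^{2/3}$ for every non-convex weighting. Finally, we give explicit MDPs with pairwise features in which planning takes polynomial time and $\tilde O(\sqrt K)$ regret is attainable, but any regret exponent below $2/3$ is NP-hard to attain.

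## 1 Introduction

PbRL learns from comparisons between trajectories. In safety-sensitive applications, the lower tail of the reward matters more than its mean. Zhao et al. (2024) combined these two concerns. Their reward is linear in an embedding of the whole trajectory, and a policy is scored by weighting reward quantiles with a function $G$. They assume an algorithm that solves any known model, and they describe their learner, RA-PbRL, as efficient both statistically and computationally.

RA-PbRL needs more than that planner, however, because it optimizes jointly over policies and confidence sets. For the mean, this extra power is unnecessary: planning at $2d$ suitable reward parameters already gives optimism (Dani et al., 2008). We therefore ask: *for which $G$ does learning reduce to planning, and how many planner calls does it take?* Three features of the model shape the answer.

**Estimation error looks like risk.** A wrong parameter can make the reward of a good policy look variable. A quantile objective charges for variability at first order. The planner may therefore reject that policy at every parameter that is not almost correct.

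**Non-convexity can be local.** A weighting may penalize variability on a small range of quantiles and reward it elsewhere. A lower bound for all non-convex $G$ must confine the learner to that range.

**The learner can misreport the dynamics.** Giving the planner a deterministic kernel removes all risk. A lower bound against a planner that accepts arbitrary kernels must defeat such queries.

Our contributions hold for both nested and static objectives.

1. We prove that convexity of $G$ is necessary and sufficient for efficient $\tilde O(\sqrt K)$ regret. The best efficient exponent is $1/2$ for convex weightings, $2/3$ for the other risk-seeking ones, and $1$ for risk-averse ones.
2. We determine the trade-off between regret and planner calls for risk-averse $G$. We do the same for every non-convex $G$ when an exploratory policy is supplied.
3. We turn these oracle separations into NP-hardness results for explicit MDPs with polynomial-time planners.

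## 2 Related Work

### 2.1 Preference-based Feedback Reinforcement Learning

Wu and Sun (2024) obtain efficient risk-neutral PbRL by planning with perturbed rewards. In linear bandits, the success of such perturbations is explained by convexity of the optimal value (Abeille and Lazaric, 2017). Our upper bounds combine known devices: the cross-polytope of Dani et al. (2008), the confidence sets and rare switching of Abbasi-Yadkori et al. (2011), and the pairing of a greedy policy with an exploring one (Xiong et al., 2024).

### 2.2 Risk-aware Reinforcement Learning

Regret bounds are known for static quantile objectives (Bastani et al., 2022) and nested CVaR (Du et al., 2023). Chen et al. (2023) and Zhao et al. (2024) add preference feedback. Ni and Lai (2026) obtain a leading term $\tilde O(d\sqrt{K/\alpha})$ for static CVaR with additive features and known transitions. They assume an oracle that maximizes jointly over reward parameters and policies. We show that, for general trajectory embeddings, such an oracle cannot be replaced by polynomially many planner calls.

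The economic facts behind our construction are classical. The curvature of $G$ determines the attitude to spreads (Yaari, 1987), and the aversion is of first order (Segal and Spivak, 1990).

### 2.3 Computational Lower Bounds

Hazan and Koren (2016) limit the power of optimization oracles in adversarial online learning. Kane et al. (2022) prove a computational–statistical gap for RL with linear value functions. We borrow their idea of running the learner in a simulation that does not know the witness. Brukhim et al. (2025) construct a bandit class that is NP-hard to learn although standard learning operations on it are easy. Kosoy and Pathak (2026) prove hardness for robust bandits, mostly through hardness of planning. In our instances planning is easy, rewards are linear, and the difficulty disappears if $G$ is replaced by the identity.

## 3 Problem Set-up and Preliminary Analysis

### 3.1 PbRL MDP

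There are $S$ states, $A$ actions, a fixed initial state and a stationary kernel $P^\star$. A trajectory is $\xi=(s_1,a_1,\dots,s_H)$, and $\xi_h$ is its prefix ending at $s_h$. Policies are deterministic and history-dependent. The reward is $\langle w^\star,\phi(\xi)\rangle$, where $\phi(\xi)\in\mathbb R^d$, $\|\phi(\xi)\|_1\le1$ and $\|w^\star\|_\infty\le1$. We put $n=d-1\ge1$ and index coordinates by $0,\dots,n$.

In episode $k$, two chosen policies generate independent trajectories with feature difference $x_k=\phi(\xi_k^1)-\phi(\xi_k^2)$. The learner sees both trajectories, their features, and a label $o_k\sim\mathrm{Ber}(\sigma(\langle w^\star,x_k\rangle))$. The link is known and satisfies $0<\kappa\le\sigma'\le\bar\kappa$ on $[-2,2]$.

### 3.2 Risk Measure

Let $G$ be nondecreasing and $L$-Lipschitz, with $G(0)=0$ and $G(1)=1$. For bounded $X$ with distribution function $F$ and quantile function $F^\dagger$, define

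$$\Phi(X)=\int_0^1F^\dagger\,dG=\int_0^\infty\big[1-G(F(t))-G(F(-t))\big]dt.\tag{1}$$

The **static** value of a trajectory reward $X$ is $\Phi(X)$. Its **nested** value is $V_1$, where $V_H=X$ and $V_h=\Phi(V_{h+1}\mid\xi_h)$. We write $\rho(X)$ for either one. Let $V^\pi(w)$ be the value of $\langle w,\phi\rangle$ under $\pi$, and let $V^\star(w)=\max_\pi V^\pi(w)$.

Put $\Lambda=L$ for the static objective and $\Lambda=L^J$ for the nested one. Here $J$ is the largest number of non-deterministic transitions on a trajectory.

We call $G$ **risk-averse** if, for some $\theta\in(0,1]$,

$$G(p)-p\ge\theta\min(p,1-p)\qquad\text{for all }p.$$

We call it **risk-seeking** if the same holds for $p-G(p)$. Every concave $G$ other than the identity is risk-averse, with $\theta=2G(1/2)-1$. This includes CVaR at every level $\alpha<1$. A risk-seeking $G$ need not be convex: take slopes $\frac12,\frac54,\frac34,\frac32$ on the four quarters of $[0,1]$.

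**Lemma 3.1.** *Fix a policy and a kernel.*

- *(a) $\rho$ is monotone, and $\rho(tX+c)=t\rho(X)+c$ for $t\ge0$. Hence $|V^\pi(w)-V^\pi(w')|\le\|w-w'\|_\infty$.*
- *(b) Under $P^\star$, $|\rho(X)-\rho(Y)|^p\le\Lambda\,\mathbb E|X-Y|^p$ for $p\in\{1,2\}$.*
- *(c) If $G$ is convex, then $\rho$ is convex.*
- *(d) If $G$ is risk-averse, then $\rho(X)\le\mathbb E[(1+U)X]$ whenever $|U|\le\theta$ and $\mathbb E[U\mid\xi_{H-1}]=0$.*
- *(e) If $G$ is risk-seeking, then $\mathbb E|X|\le(3L/\theta)\max\{\rho(X),\rho(-X)\}$.*

The proof is in Appendix A.

### 3.3 Objective

The regret is

$$\mathrm{Reg}(K)=\sum_{k=1}^K\big[2V^\star(w^\star)-V^{\pi_{1,k}}(w^\star)-V^{\pi_{2,k}}(w^\star)\big].$$

The learner knows $K$, $G$, $\sigma$ and $P^\star$. The embedding has an exponentially large domain, and the learner accesses it in two further ways:

- It may evaluate $\phi$ at any trajectory.
- It may call $\mathrm{Plan}(w)$ at any $w\in\mathbb R^d$. This returns a maximizer of $V^\pi(w)$ and the value $V^\star(w)$. The tie-breaking rule is part of the instance.

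An **$(N,T)$-learner** makes at most $N\ge1$ planner calls and $T$ evaluations. Its other computation is unrestricted. A **full planner** also accepts any stationary kernel in place of $P^\star$.

In some results the learner is given a **$\lambda$-explorer**. This is a distribution over policies under which the feature vector of a rollout has covariance at least $\lambda I$.

A learner is **efficient with exponent $\gamma$** if two conditions hold on every instance. First, $N$ and $T$ are polynomial in $K$ and the parameters $S,A,H,d,\Lambda$. Second, $\mathbb E\,\mathrm{Reg}(K)/K^\gamma$ is bounded by a polynomial in these parameters and $\log K$. If an explorer is given, $1/\lambda$ is also a parameter.

## 4 Risk-Aware Preference-Based RL with a Planner

### 4.1 Algorithm

Set

$$\iota=\log(1+4K),\qquad\beta=2\sqrt{d\iota}/\kappa,\qquad\Sigma_k=I+\sum_{t<k}x_tx_t^\top .$$

Let $\tilde\sigma$ equal $\sigma$ on $[-2,2]$ and continue with slope $\kappa$ outside. The estimate $\hat w_k$ is the unique zero of

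$$F_k(w)=\kappa w+\sum_{t<k}\big(\tilde\sigma(\langle w,x_t\rangle)-o_t\big)x_t,$$

which is the gradient of a strongly convex function.

An **$\epsilon$-table** on a set $\mathcal B$ assigns to each $w\in\mathcal B$ a policy $\pi_w$ and a number $v_w$ within $\epsilon$ of both $V^\star(w)$ and $V^{\pi_w}(w)$. The planner itself is a $0$-table on $\mathbb R^d$.

**Algorithm 1.** Repeat the following epoch until $K$ episodes have been played.

1. Freeze $\Sigma=\Sigma_k$ and $\hat w=\hat w_k$. Form a confidence set $\mathcal C$.
2. Pick any $w_2\in\mathcal C$ and set $\pi_2=\pi_{w_2}$.
3. Let $\hat\mu$ be the average feature of $K^2$ simulated rollouts of $\pi_2$.
4. Pick $w_1\in\mathcal C$ maximizing $v_w-\langle w,\hat\mu\rangle$ to within $\epsilon$. Set $\pi_1=\pi_{w_1}$.
5. Play $(\pi_1,\pi_2)$ as long as $\det\Sigma_k\le2\det\Sigma$.

**Convex weightings.** Put $g_j=\Sigma^{-1/2}e_j$ and $\mathcal C=\mathrm{conv}\{\hat w\pm\beta\sqrt d\,g_j\}_j$. By Lemma 3.1(c), $V^\star$ is convex. Step 4 is therefore solved exactly by calling the planner at the $2d$ vertices.

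**General weightings.** Spend all planner calls on a grid, which gives a table on a box $\mathcal B\ni w^\star$. Use $\mathcal C=\{w\in\mathcal B:\|w-\hat w\|_\Sigma\le\beta\}$, and play arbitrarily if this set is empty.

### 4.2 Analysis

Write $R_0=d\iota\sqrt{\Lambda K}/\kappa$ for the statistical term. All upper bounds use at most $K^3$ evaluations and are proved in Appendix B.

**Theorem 4.1 (Convex weighting regret upper bound).** *If $G$ is convex, then $O(d^2\iota)$ planner calls give expected regret $O(\sqrt d\,R_0)$.*

**Theorem 4.2 (General weighting regret upper bounds).**

- *(a) For every $G$, $N$ calls give expected regret $O(R_0+KN^{-1/n})$.*
- *(b) For every $G$, $N$ calls and a $\lambda$-explorer give expected regret*
$$O\Big(R_0+\lambda^{-1}\log(dK)+\big(\beta KN^{-1/n}/\sqrt\lambda\big)^{2/3}\Big).$$
- *(c) If $G$ is risk-seeking, then $O(d^2\iota)$ calls and no explorer give expected regret $O\big((L\Lambda^{3/2}d^2\iota K/(\theta\kappa))^{2/3}\big)$.*

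The next two theorems, proved in Appendix C, show that adaptive use of the planner does not improve on these grids. The constant $c>0$ depends only on $G$ and $\sigma$.

**Theorem 4.3 (Non-convex weighting regret lower bound).** *Let $G$ be non-convex, and let $KN^{-1/n}\ge1$. Every $(N,T)$-learner has*

$$\mathbb E\,\mathrm{Reg}(K)\ge c\,(KN^{-1/n})^{2/3}$$

*on some instance with one random transition, a given $\frac1{512d}$-explorer, and $S,A,H=O(d+\log(K+T))$.*

**Theorem 4.4 (Risk-averse weighting regret lower bound).** *Let $G$ be risk-averse.*

- *(a) Every $(N,T)$-learner has $\mathbb E\,\mathrm{Reg}(K)\ge cKN^{-1/n}$ on some instance with one random transition and $S,A,H=O(d+\log(K+T))$.*
- *(b) The same bound holds with a full planner, on an instance with $S,A,H$ polynomial in $d$ and $\log(K+N+T)$.*

At fixed $d$, a risk-averse learner thus needs $K^{(d-1)/2}$ calls, up to logarithms, to reach $\tilde O(\sqrt K)$ regret. With an explorer it needs $K^{(d-1)/4}$. Without one, any method that plans once per episode, including perturbed-reward methods, has worst-case regret $\Omega(K^{1-1/(d-1)})$.

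**Corollary 4.5 (Efficient exponents).** *For both objectives, the best exponent of an efficient learner is as follows.*

| Weighting $G$ | No explorer | With an explorer |
|---|---|---|
| convex, including the mean | $1/2$ | $1/2$ |
| risk-seeking and non-convex | $2/3$ | $2/3$ |
| risk-averse, including CVaR | $1$ | $2/3$ |
| any other | in $[2/3,1]$ | $2/3$ |

The gaps persist when the learner can read the code of the embedding and of the planner. Below, polynomial time means polynomial in $K$ and the description length.

**Theorem 4.6 (Hardness with a polynomial-time planner).** *Let $\sigma$ be logistic, and let $G$ be piecewise polynomial with rational breakpoints and coefficients. Assume $\mathsf{NP}\ne\mathsf{RP}$, and let $\gamma>0$. There are explicit families with one random transition, in which $\phi$ and $\mathrm{Plan}(w)$ are computable in polynomial time for every rational $w$, such that the following hold.*

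- *(a) If $G$ is non-convex, no polynomial-time learner has expected regret $\mathrm{poly}(d)K^{2/3-\gamma}$. In this family a $\frac1{512d}$-explorer is given, and for each final state $\phi$ depends on at most two actions.*
- *(b) If $G$ is risk-averse, no polynomial-time learner has expected regret $\mathrm{poly}(d)K^{1-\gamma}$.*

The proof is in Appendix D. Part (a) is sharp, since Theorem 4.2(b) with $N=1$ is polynomial-time explore-then-commit. Both families admit $\tilde O(d\sqrt K)$ regret by Theorem 4.2(a).

It follows that the planning assumption of Zhao et al. (2024) does not by itself permit a polynomial-time learner with their regret rates. Our results do not bear on their statistical claims.

## 5 Conclusion

Learning from preferences reduces to planning at the $\sqrt K$ rate exactly when the quantile weighting is convex. Under risk aversion, an exact planner can be no more useful than a grid of precomputed answers.

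The results have three limitations. (1) The upper bounds assume known transitions, although Theorem 4.4(b) also applies to unknown transitions with a planner for all models. (2) Without an explorer, we do not determine the exponent in the last row of Corollary 4.5. (3) The hard embeddings are not sums of state–action features, so they do not rule out efficient algorithms for additive rewards.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.
- O. Bastani, Y. J. Ma, E. Shen, W. Xu. Regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2022.
- N. Brukhim, A. Pacchiano, M. Dudík, R. Schapire. On the hardness of bandit learning. arXiv:2506.14746, 2025.
- Y. Chen, Y. Du, P. Hu, S. Wang, D. Wu, L. Huang. Provably efficient iterated CVaR reinforcement learning with function approximation and human feedback. arXiv:2307.02842, 2023.
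- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- Y. Du, S. Wang, L. Huang. Provably efficient risk-sensitive reinforcement learning: iterated CVaR and worst path. ICLR, 2023.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.
- V. Kosoy, V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.
- X. Ni, L. Lai. Robust risk-sensitive reinforcement learning from corrupted human feedback. arXiv:2609.38938, 2026.
- U. Segal, A. Spivak. First order versus second order risk aversion. Journal of Economic Theory, 1990.
- J. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.
- R. Wu, W. Sun. Making RL with preference-based feedback efficient via randomization. ICLR, 2024.
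- W. Xiong et al. Iterative preference learning from human feedback: bridging theory and practice for RLHF under KL-constraint. ICML, 2024.
- M. Yaari. The dual theory of choice under risk. Econometrica, 1987.
- Y. Zhao et al. RA-PbRL: provably efficient risk-aware preference-based reinforcement learning. NeurIPS, 2024. arXiv:2410.23569.

## Appendix A. Properties of the Risk Objectives

*Proof of Lemma 3.1.*

(a) These properties hold for $\Phi$ and survive composition.

(b) Jensen's inequality and optimality of the quantile coupling give

$$|\Phi(X)-\Phi(Y)|^p\le L\int_0^1|F_X^\dagger-F_Y^\dagger|^p\le L\,\mathbb E|X-Y|^p.$$

For the nested value, iterate this bound. Deterministic steps contribute no factor.

(c) If $G'$ is nondecreasing, the rearrangement inequality gives $\Phi(X)=\sup\mathbb E[XG'(W)]$. The supremum is over all couplings of a uniform variable $W$ with the sample space. So $\Phi$ is convex, and compositions of monotone convex maps are convex.

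For the last two parts, let $m$ be a median of $X$. We use

$$\Phi(X)-\mathbb EX=\int_{\mathbb R}\big(F-G(F)\big),\qquad\mathbb E|X-m|=\int_{\mathbb R}\min(F,1-F).$$

(d) We have $\Phi(X)\le\mathbb EX-\theta\,\mathbb E|X-m|\le\mathbb EX+\mathbb E[U(X-m)]=\mathbb E[(1+U)X]$. For the nested value, apply this conditionally at the last step, and use $\Phi\le\mathbb E$ at the earlier steps.

(e) The bound in (b) gives $|\Phi(X)-m|\le L\,\mathbb E|X-m|$. Since $L\ge1$,

$$\Phi(X)-\mathbb EX\ge\theta\,\mathbb E|X-m|\ge\tfrac{\theta}{2L}\,\mathbb E|X-\Phi(X)|.$$

Summing over steps and using the triangle inequality gives $\rho(X)-\mathbb EX\ge\frac\theta{2L}\mathbb E|X-\rho(X)|$ for both objectives. Replace $X$ by $-X$ if necessary, so that $\mathbb EX\ge0$. Then $\rho(X)\ge0$ and $\mathbb E|X|\le(1+2L/\theta)\rho(X)$. ∎

## Appendix B. Regret Upper Bounds

### B.1 Estimation Error

Since $\tilde\sigma$ has slope at least $\kappa$,

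$$\kappa\|\hat w_k-w^\star\|_{\Sigma_k}^2\le\langle-F_k(w^\star),\hat w_k-w^\star\rangle .$$

Also $\log\det\Sigma_k\le d\iota$. By Lemma E.1, with probability at least $1-1/K$, we have $\|F_k(w^\star)\|_{\Sigma_k^{-1}}\le\kappa\sqrt d+\sqrt{d\iota}$ for all $k$. Then $\|\hat w_k-w^\star\|_{\Sigma_k}\le\beta$.

Fix an epoch. Let $\mu_i$ be the mean feature of $\pi_i$, and let $\mathrm{var}_i=\mathbb E_{\pi_i}\|\phi-\mu_i\|_{\Sigma^{-1}}^2$. For an episode $k$ in this epoch, independence of the two trajectories gives

$$b_k^2:=\mathbb E\big[\|x_k\|^2_{\Sigma^{-1}}\mid\text{past}\big]=\mathrm{var}_1+\mathrm{var}_2+\|\mu_1-\mu_2\|_{\Sigma^{-1}}^2 .$$

By Markov's inequality, $\|\hat\mu-\mu_2\|^2_{\Sigma^{-1}}\le\mathrm{var}_2$ except with probability $K^{-2}$. In that case

$$\big(\mathbb E_{\pi_i}\|\phi-\hat\mu\|_{\Sigma^{-1}}^2\big)^{1/2}\le2b_k,\qquad i=1,2.\tag{2}$$

The *good event* is that the confidence bound and (2) hold in all epochs. It fails with probability at most $2/K$. An episode has regret at most $4$, so failure contributes at most $8$ to the expected regret.

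Within an epoch, $\Sigma\preceq\Sigma_k$ and $\det\Sigma_k\le2\det\Sigma$, so $\Sigma_k\preceq2\Sigma$. Moreover $y=\|x_k\|^2_{\Sigma_k^{-1}}\le4$, so

$$y\le\tfrac52\log(1+y)=\tfrac52\log(\det\Sigma_{k+1}/\det\Sigma_k).$$

Summing and applying Cauchy–Schwarz,

$$\mathbb E\sum_{k\le k_0}b_k\le\sqrt{5d\iota k_0}\qquad(k_0\le K).\tag{3}$$

There are $O(d\iota)$ epochs. None of these statements depends on the rules used in steps 2 and 4.

### B.2 Regret of Algorithm 1

**Lemma B.1.** *Suppose that $\mathcal C\subseteq\{w:\|w-\hat w\|_\Sigma\le R\}$, and that $w^\star\in\mathcal C$ on the good event. With an $\epsilon$-table,*

$$\mathbb E\,\mathrm{Reg}(K)\le12R\sqrt{5\Lambda d\iota K}+8\epsilon K+8 .$$

*Proof.* Work on the good event. Put

$$W^\pi(w)=V^\pi(w)-\langle w,\hat\mu\rangle=\rho(\langle w,\phi-\hat\mu\rangle),\qquad W^\star=\max_\pi W^\pi.$$

By Lemma 3.1(b) and (2), both $W^{\pi_1}$ and $W^{\pi_2}$ vary by at most $D=4R\sqrt\Lambda\,b_k$ on $\mathcal C$. Step 4 gives

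$$W^\star(w^\star)\le W^{\pi_1}(w_1)+3\epsilon\le W^{\pi_1}(w^\star)+D+3\epsilon .$$

The policy $\pi_2$ is $2\epsilon$-optimal at $w_2$, so

$$W^{\pi_1}(w_1)\le W^{\pi_1}(w_2)+D\le W^{\pi_2}(w_2)+D+2\epsilon\le W^{\pi_2}(w^\star)+2D+2\epsilon .$$

The regret of episode $k$ is thus at most $3D+8\epsilon$. Apply (3). ∎

*Proof of Theorem 4.1.* The cross-polytope contains the ellipsoid of radius $\beta$ and lies in that of radius $\beta\sqrt d$. Apply Lemma B.1 with $\epsilon=0$. Each epoch uses $2d+1$ calls. ∎

**Lemma B.2.** *On the box $\{w:\|w-\bar w\|_\infty\le r\}$, $N$ calls give an $\epsilon$-table with $\epsilon=48rN^{-1/n}$.*

*Proof.* Suppose that $u$ was queried and $\|w-tu\|_\infty\le\epsilon$ for some $t\ge0$. By Lemma 3.1(a), the policy returned at $u$ and the number $tV^\star(u)$ form a valid entry for $w$.

Note that $(2d)^{1/n}\le4$. If $N<2d$, it suffices to query $\bar w$. Otherwise put $m=\lfloor(N/2d)^{1/n}\rfloor\ge N^{1/n}/8$.

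If $\|\bar w\|_\infty\le2r$, divide each face of $[-1,1]^d$ into $m^n$ equal cubes and query their centers. Since $\|w\|_\infty\le3r$, the error is at most $3r/m$.

Otherwise take $j$ with $|\bar w_j|=\|\bar w\|_\infty$, and put $t=w_j/\bar w_j\in[\frac12,\frac32]$. Then $\|w-t\bar w\|_\infty\le2r$. Hence $w/t$ lies in the $n$-dimensional cube $\{u:u_j=\bar w_j,\ \|u-\bar w\|_\infty\le4r\}$. Querying the centers of its $m^n$ equal subcubes gives error at most $6r/m$. ∎

*Proof of Theorem 4.2.*

(a) Apply Lemmas B.1 and B.2 with $\bar w=0$, $r=1$ and $R=\beta$.

(b) For $k_0\ge16\lambda^{-1}\log(dK)$ episodes, draw both policies independently from the explorer. Then $\mathbb Ex_kx_k^\top\succeq2\lambda I$. By Lemma E.2 and Section B.1, with probability at least $1-2/K$, the estimate is within $r=\beta/\sqrt{k_0\lambda}$ of $w^\star$. Run Algorithm 1 afresh on that box. The expected regret is

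$$O\big(k_0+R_0+\beta KN^{-1/n}/\sqrt{k_0\lambda}\big).$$

Optimize $k_0$. If the optimum exceeds $K$, the claimed bound is trivial.

(c) Run the epochs of Algorithm 1 for $k_0$ episodes, with an arbitrary fixed $\pi_2$. Let $\pi_1$ be the planner's policy at a maximizer in $h=\max_{j,\pm}W^\star(\pm g_j)$. On the good event, Lemma 3.1(b) and (2) give $h\le2\sqrt\Lambda\,b_k$. For every policy $\pi$, parts (b) and (e) of Lemma 3.1 give

$$|W^\pi(\hat w)-W^\pi(w^\star)|\le\Lambda\beta\sum_j\mathbb E_\pi|\langle g_j,\phi-\hat\mu\rangle|\le3L\Lambda\beta d\,h/\theta .$$

Choose the epoch with the smallest $h$, and play the planner's policy at its $\hat w$ from then on. This policy is suboptimal by at most twice the last bound. By (3), the smallest $h$ has expectation at most $2\sqrt{5\Lambda d\iota/k_0}$ on the good event. The expected regret is therefore

$$O\big(k_0+L\Lambda^{3/2}d^2\iota K/(\theta\kappa\sqrt{k_0})\big).$$

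Optimize $k_0$ as before. ∎

## Appendix C. Lower Bounds on the Regret

### C.1 Common Construction

**Units.** We specify *raw* features $f$ with $\|f\|_1\le16$, and use the embedding $\phi=e_0/2+f/32$. True parameters have $w_0^\star=1$, so true rewards lie in $[0,1]$. By Lemma 3.1(a), this transformation preserves optimal policies and divides regret by $32$. All values below are raw. Write $w_\perp=(w_1,\dots,w_n)$.

**The chain.** The first $\ell$ transitions follow a fixed path to a *hub* state, whatever actions are taken. These $\ell$ actions form the *word* of the trajectory. At the hub, the action *draw* leads to a random final state. Every other action leads to its own final state, and one of them, *stop*, has feature $0$. The feature depends only on the word and the final state. Only one transition is random, so the nested and static values coincide.

**The secret.** Take $\ell=\lceil\log_2(8(T+2K))\rceil$, and let the *key* be a uniformly random word. Put $\delta=N^{-1/n}/100$. Let $Z\subset[0,1]^n$ be a maximal set with pairwise $\ell_1$-distances at least $2n\delta$. The $\ell_1$-balls of radius $2n\delta$ around $Z$ cover the cube. Each has volume $(4n\delta)^n/n!\le(4e\delta)^n$, so $|Z|\ge8N$.

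Draw $z$ uniformly from $Z$. For any scale $\nu\in(0,1]$, the cones

$$\mathcal K_z=\{w:\|w_\perp-\nu w_0z\|_1<n\nu\delta w_0\}$$

are disjoint. A fixed $w$ therefore lies in $\mathcal K_z$ with probability at most $1/(8N)$. The true parameter is $w^\star=(1,\nu z)$.

Let $c_\sigma=\min\{1/13,\sqrt\kappa/(4\bar\kappa)\}$.

**Lemma C.1 (Changing the labels).** *Fix an embedding and a planner. Suppose that $\langle w^\star-e_0,x_k\rangle=0$ outside a designated class of episodes, and that its absolute value is always at most $c_\sigma/\sqrt{k_0}$. Halt the run after $k_0$ designated episodes, or at its end. Then the halted transcripts under $w^\star$ and under $e_0$ are within total variation $1/4$.*

*Proof.* Reward differences lie in $[-1,1]$, where $\sigma\in[\kappa,1-\kappa]$. Two labels whose arguments differ by $t$ therefore have KL divergence at most $2\bar\kappa^2t^2/\kappa$. The chain rule bounds the total divergence by $1/8$. Apply Pinsker's inequality. ∎

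A *decoy* is an embedding with a planner, neither depending on the secret. For each secret we mark some planner queries as *hits*. Every trajectory whose word is the key is also a hit. Anything unmarked must receive the same answer in the true instance as in the decoy.

**Lemma C.2 (Hiding).** *Suppose that each fixed planner query is a hit with probability at most $1/(4N)$, and that the decoy satisfies Lemma C.1 for every secret. Then for some secret, with probability at least $3/8$, the learner makes no hit in the true instance up to the halt.*

*Proof.* In the decoy with parameter $e_0$, the transcript is independent of the secret. At most $T+2K$ trajectories are evaluated or played, so a hit has probability at most $1/4+1/8$. Generating labels from $w^\star$ increases the probability of a hit up to the halt by at most $1/4$. The resulting process agrees with the true instance until the first hit. Average over the secret. ∎

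### C.2 Non-convex Weightings

A Lipschitz non-convex $G$ has differentiability points $0<q_1<q_2<1$ with $G'(q_1)>G'(q_2)$. Hence there are $p_0\in(0,(q_2-q_1)/2)$ and $\tau\in(0,1]$ such that

$$\psi(p):=G(q_1+p)-G(q_1)-G(q_2)+G(q_2-p)\ge\tau p/p_0\qquad(0\le p\le p_0).$$

Put $\Phi_0=1-G(q_1)-G(q_2)$. A *test* is a vector of the form $0$, $e_0$, or $e_i-te_0$ with $i\ge1$ and $t\in[0,\frac12]$. Given tests $u_1,\dots,u_M$ and $\Delta\in(0,1]$, define a *lottery* $f=(\Delta-\Phi_0)e_0+\zeta$, where $\zeta$ has the following law:

| $\zeta$ | $-e_0$ | $+e_0$ | each $\pm u_j$ | $0$ |
|---|---|---|---|---|
| probability | $q_1$ | $1-q_2$ | $p_0/M$ | $q_2-q_1-2p_0$ |

The *guards* are the $2n$ deterministic features $-3e_0\pm13e_i$, $i\ge1$. Let $\mathcal R=\{w:\|w_\perp\|_\infty<w_0/2\}$. The outcomes $\pm e_0$ place the tests between the quantiles $q_1$ and $q_2$, and the guards cover all parameters outside $\mathcal R$.

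**Lemma C.3.** *If $w\notin\mathcal R$, some guard has reward at least $\Phi(\langle w,f\rangle)$. If $w\in\mathcal R$, then*

$$\Phi(\langle w,f\rangle)\le\Delta w_0-\frac\tau M\sum_j|\langle w,u_j\rangle|,\tag{4}$$

*with equality when every $\langle w,u_j\rangle$ is zero.*

*Proof.* Put $m=\|w_\perp\|_\infty$. Every lottery outcome has reward at most $3|w_0|+m$. The best guard has reward $-3w_0+13m$. The latter is at least the former if $w_0\le0$, or if $m\ge w_0/2>0$.

Now let $w\in\mathcal R$, so that $|\langle w,\zeta\rangle|\le w_0$. Put $p(t)=\frac{p_0}M\#\{j:|\langle w,u_j\rangle|>t\}$. For almost every $t\in(0,w_0)$, the distribution function of $\langle w,\zeta\rangle$ satisfies $F(t)=q_2-p(t)$ and $F(-t)=q_1+p(t)$. By (1),

$$\Phi(\langle w,\zeta\rangle)=\Phi_0w_0-\int_0^{w_0}\psi(p(t))\,dt .$$

Finally, $\int_0^{w_0}p(t)\,dt=\frac{p_0}M\sum_j|\langle w,u_j\rangle|$. ∎

*Proof of Theorem 4.3.* Set

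$$k_0=\lceil(KN^{-1/n})^{2/3}\rceil,\qquad\nu=c_\sigma/\sqrt{k_0},\qquad\Delta=\tau\nu\delta .$$

The hub offers stop, the guards and draw. After the key, draw gives the lottery with the $n$ tests $e_i-\nu z_ie_0$. After any other word it gives feature $0$. In the decoy it always gives feature $0$.

The explorer plays a fixed word. It then stops with probability $1/2$ and otherwise takes a uniformly random guard. Its raw covariance is diagonal, with entries $9/4$ and $169/(2n)$. After rescaling, these are at least $1/(512d)$.

Mark $w$ as a hit if $w\in\mathcal K_z$. For any other $w$, Lemma C.3 shows that stop or a guard is optimal. The planner can then return the decoy's answer, namely the best of these options after a fixed word.

Designate the episodes that use a guard. In the decoy, $|\langle w^\star-e_0,x_k\rangle|\le26\nu/32$, and it vanishes in undesignated episodes. So Lemma C.2 applies.

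At $w^\star$, the lottery has value $\Delta$, guards have value at most $-2$, and all other policies have value $0$. Suppose there is no hit up to the halt. Either $k_0$ episodes used a guard, or the lottery was never played in $K$ episodes. The raw regret is therefore at least $2\min\{k_0,K\Delta\}$. Both terms are at least a constant times $(KN^{-1/n})^{2/3}$. ∎

### C.3 Risk-averse Weightings

Here $\nu=1$, $\Delta=\theta\delta/4$, and there are no guards. For $(i,\varsigma)\in[n]\times\{\pm1\}$ put

$$f_{i,\varsigma}=\Delta e_0+\varsigma(e_i-z_ie_0).$$

Then $\langle w,f_{i,\varsigma}\rangle=\Delta w_0+Y$, where $Y=\varsigma(w_i-z_iw_0)$. At $w^\star$ this reward is always $\Delta$. Put $\bar Y=\|w_\perp-w_0z\|_1/n$. Outside $\mathcal K_z$ we have $\bar Y\ge\delta w_0$.

*Proof of Theorem 4.4(a).* After the key, draw gives $f_{i,\varsigma}$ with $(i,\varsigma)$ uniform. All other features are $0$, as are all features of the decoy. Lemma 3.1(d) with $U=-\theta\,\mathrm{sign}\,Y$ bounds the value of the lottery by

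$$\Delta w_0-\theta\bar Y.\tag{5}$$

This is nonpositive outside $\mathcal K_z$, so only queries in $\mathcal K_z$ need be marked. Apply Lemma C.2 with no designated episodes. With probability at least $3/8$, the raw regret is $2K\Delta$. ∎

*Proof of Theorem 4.4(b).* We make the embedding test the kernel. Concentrated kernels will fail a collision test, and a secret hash will make all other kernels look uniform. Set

$$\eta=\min\{\Delta/4,\ c_\sigma/\sqrt K\},\qquad B=\lceil128n^2\theta^{-2}\log(32nN)\rceil .$$

Choose $m=O(B\log(B/\eta))$ with $(m+1)e^{-(m-1)/B}\le\eta/3$, and let $Q=\lceil2Lm^2\rceil$.

*The instance.* Under $P^\star$, draw at the hub leads uniformly to one of $Q$ side states. Each side state leads back to the hub, and other actions at the hub stay there. Let $H=\ell+2m+2$, and call $\ell+1,\ell+3,\dots,\ell+2m+1$ the *draw times*. Add to the secret a uniformly random map $\chi$ from states to $[n]\times\{\pm1\}$.

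A trajectory is *accepted* if all of the following hold:

- its word is the key;
- its state–action pair is (hub, draw) at every draw time;
- the first $m$ draws lead to distinct states.

For a given policy, acceptance is determined by $\xi_{H-1}$. An accepted trajectory has feature $f_{\chi(s_H)}$. There are also $2d$ *mask* actions. If $a_{\ell+1}$ is a mask, the feature is the corresponding $\pm\eta e_j$. All other features are $0$. The decoy has only the masks, so its optimal value is $\eta\|w\|_\infty$ under every kernel.

*Hits.* For a query $(w,P)$, put $p=P(\cdot\mid\text{hub},\text{draw})$. Call $p$ *light* if all its atoms are at most $1/B$. Mark the query in two cases:

- $w\in\mathcal K_z$;
- $p$ is light, and some fiber of $\chi$ has $p$-mass outside $[1-\theta/8,1+\theta/8]/(2n)$.

For light $p$ we have $\sum_sp(s)^2\le1/B$. By Hoeffding's inequality, the second case has probability at most $4n\exp(-B\theta^2/(128n^2))\le1/(8N)$. So a fixed query is a hit with probability at most $1/(4N)$.

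*Unmarked queries.* We show that every policy has value at most $\eta\|w\|_\infty$. The decoy's answer, the best mask after a fixed word, is then optimal.

Suppose first that $p$ is not light. Attach an independent sample from $p$ to each draw time, to be used if (hub, draw) occurs then. Acceptance requires the heaviest atom to occur at most once among the first $m$ samples. Conditionally on the history through $a_{\ell+1}$, this has probability at most $\eta/3$. Accepted rewards are at most $3\|w\|_\infty$. So the conditional mean reward is at most $\eta\|w\|_\infty$, whether or not $a_{\ell+1}$ is a mask. Apply Lemma 3.1(d) with $U=0$.

Suppose next that $p$ is light. Conditionally on any accepted prefix,

$$|\mathbb EY|\le\tfrac\theta8\bar Y,\qquad\mathbb E|Y|\ge\tfrac78\bar Y,\qquad|\mathbb E\,\mathrm{sign}\,Y|\le\tfrac18 .$$

Take $U=-\frac\theta2(\mathrm{sign}\,Y-\mathbb E\,\mathrm{sign}\,Y)$ on accepted trajectories, and $U=0$ elsewhere. On an accepted prefix,

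$$\mathbb E[(1+U)(\Delta w_0+Y)]\le\Delta w_0+\theta\big(\tfrac18-\tfrac7{16}+\tfrac1{128}\big)\bar Y\le\Delta w_0-\tfrac\theta4\bar Y\le0 .$$

All other rewards are at most $\eta\|w\|_\infty$. Lemma 3.1(d) again gives the claim.

*The regret.* Under $(w^\star,P^\star)$, consider the policy that plays the key and then always draws. It earns $\Delta$ unless a collision occurs, in which case it earns $0$. Each of the first $m$ draws collides with conditional probability at most $m/Q$. Its static value is thus at least $\Delta(1-Lm^2/Q)$. By backward induction, its nested value is at least $\Delta(1-Lm/Q)^m$. Both are at least $\Delta/2$.

A policy with any other word has value at most $\eta\le\Delta/4$. Apply Lemma C.2 with $k_0=K$ and every episode designated, which the choice of $\eta$ permits. With probability at least $3/8$, the raw regret is at least $K\Delta/2$. ∎

### C.4 Proof of Corollary 4.5

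The upper bounds follow from Theorems 4.1 and 4.2.

The lower bound $1/2$ is the usual two-point argument. Take the four deterministic embedding values $\pm e_0,\pm e_1$ and $w^\star=\pm c'K^{-1/2}e_0$. For small $c'$, the two transcripts are within total variation $1/2$. The gaps of any policy under the two parameters sum to $2c'K^{-1/2}$.

For the other lower bounds, take an efficient learner. There is $q$ such that, for each fixed $d$ and all large $K$, it makes at most $K^q$ calls and evaluations on instances with one random transition and $S,A,H\le\log^2K$. Apply Theorems 4.3 and 4.4(a) with $N=T=K^q$. They give regret at least $cK^{\frac23(1-q/n)}$ and $cK^{1-q/n}$ respectively, on instances whose parameters are $O(\log K)$. Since $n$ can be arbitrarily large, the claims follow. ∎

## Appendix D. Hardness with a Polynomial-Time Planner

*Proof of Theorem 4.6.* Under the hypothesis on $G$, we may take $q_1,q_2,p_0,\tau,\theta$ rational. The value of a rational lottery can then be computed exactly by sorting. For the logistic link, $c_\sigma=1/13$.

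We reduce from 3-coloring a graph on $[n]$. Use the chain with $\ell=n$, and read its word modulo $3$ as a coloring $y\in\{0,1,2\}^n$. There are always at least three actions, with stop duplicated if necessary.

**(a)** For an integer $t\ge1$, put $\nu=1/(13t)$. The hub offers stop, the guards and draw. Draw gives the lottery of Section C.2 with tests

$$e_i-\tfrac\nu2y_ie_0\quad\text{for each vertex }i,\qquad\mathbf 1\{y_i=y_j\}\,e_0\quad\text{for each edge }ij.$$

There are $M\le n^2$ tests. Put $\Delta=\tau\nu/(4M)$. The final state names the test, so the feature depends on at most two actions. The explorer is the one in Section C.2.

*Planning is easy.* Outside $\mathcal R$, stop or a guard is optimal. Inside $\mathcal R$, (4) shows that the lottery of $y$ has positive value only if

$$\sum_i|w_i-\nu y_iw_0/2|<\nu w_0/4 .$$

This forces $y_i$ to be the integer nearest to $2w_i/(\nu w_0)$. The planner evaluates this single candidate, if it lies in $\{0,1,2\}^n$, and compares it with stop and the guards.

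*Learning is hard.* Suppose that the graph has a proper coloring $y^\star$, and let $w^\star=(1,\nu y^\star/2)$. By Lemma C.3, the lottery of $y^\star$ has value $\Delta$. Guards and lotteries of improper colorings have gap at least $\tau/M$, and stop has gap at least $\Delta$.

Take $K=t^3$ and $k_0=t^2$. Designate the episodes in which some policy does not stop. Lemma C.1 applies. If no proper coloring is played up to the halt, the regret is at least

$$\tfrac1{32}\min\{k_0\tau/M,\ K\Delta\}\ge c't^2/n^2$$

for a constant $c'>0$. Suppose that a polynomial-time learner has expected regret at most $\mathrm{poly}(n)K^{2/3-\gamma}$. For a suitable $t=\mathrm{poly}(n)$, this is at most $c't^2/(4n^2)$. By Markov's inequality, the learner plays a proper coloring by the halt with probability at least $3/4$. By Lemma C.1, it does so with probability at least $1/2$ when labels are generated from $e_0$.

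The latter run can be simulated without knowing $y^\star$. Sampling to finite precision, with total error at most $1/10$, takes polynomial time. We accept only on seeing a proper coloring. This places 3-coloring in $\mathsf{RP}$.

**(b)** Put $\Delta=\theta/(4n)$. If $y$ is proper, draw gives the lottery of Theorem 4.4(a) with $z=y/2$. All other features are $0$. By (5), a positive value requires $\|w_\perp-w_0y/2\|_1<w_0/4$. Rounding again leaves at most one candidate, so planning takes polynomial time.

If $y^\star$ is proper, take $w^\star=(1,y^\star/2)$. Until a proper coloring is played, labels are fair coins and each episode has raw regret at least $2\Delta$. Suppose that a polynomial-time learner has expected regret $\mathrm{poly}(n)K^{1-\gamma}$. For a suitable $K=\mathrm{poly}(n)$, it plays a proper coloring with probability at least $3/4$ when fed fair coins. This again gives $\mathsf{NP}=\mathsf{RP}$. ∎

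## Appendix E. Auxiliary Lemmas

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $x_t$ be predictable, and let $\eta_t$ be adapted, conditionally centered and conditionally $\frac12$-sub-Gaussian. Put $\Sigma_k=I+\sum_{t<k}x_tx_t^\top$. With probability at least $1-\delta$, for all $k$,*

$$\Big\|\sum_{t<k}\eta_tx_t\Big\|^2_{\Sigma_k^{-1}}\le\tfrac12\log\big(\sqrt{\det\Sigma_k}/\delta\big).$$

**Lemma E.2** (Tropp, 2012, matrix Chernoff bound). *Let $X_t$ be independent $d\times d$ matrices with $0\preceq X_t\preceq RI$ and $\sum_t\mathbb EX_t\succeq\mu I$. Then*

$$\Pr\Big[\lambda_{\min}\Big(\sum_tX_t\Big)\le\mu/2\Big]\le d\,e^{-\mu/(8R)}.$$
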